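# Discovering Task Hierarchies from Arbitrary Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, LIFT (Layerwise Induction From Trajectories), that builds a task hierarchy from a dynamic Bayesian network model and successful trajectories produced by any solver. Suppose that actions are deterministic and can be undone, and that the model's influence graph has bounded depth and small strongly connected components. Then LIFT runs in time polynomial in the number $n$ of state variables, reads $O(n)$ trajectories, and solves new tasks with high probability, even if actions slip in the target. We also prove nearly matching limits. If one-way functions exist, no polynomial-time learner succeeds with the model and $n^{1-\delta}$ trajectories, even at depth three. Under the same assumption, the best achievable ratio of learned to demonstrated solution length is $n^{h\pm O(1)}$ for acyclic binary models of depth $h$. With no bound on the depth, the cost of discovery is $2^{\Theta(\sqrt n)}$ for learners that use the model as a simulator.

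## 1. Introduction

A task hierarchy lets an agent reuse what it has learned in a state space too large to enumerate. Mehta et al. (2008) proposed to discover hierarchies by combining a dynamic Bayesian network (DBN) model of the actions with a trajectory that solves a source task. In their algorithm, HI-MAT, the trajectory comes from a flat solver that knows nothing of subtasks. The hierarchical structure is supposed to come from reading the trajectory in the light of the model.

Their analysis shows that the hierarchy fits the given trajectory and has safe, compact abstractions. It leaves two basic questions open. The first is whether a hierarchy obtained in this way can be guaranteed to solve *other* tasks efficiently. The second is whether trajectories supply anything that a better algorithm could not extract from the model. The main difficulty is that a flat solver may treat every task differently. Its solutions need share no subroutines, and its policy may be impossible to imitate.

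We answer both questions for deterministic domains with undoable actions. The governing parameter is the *causal depth* $h$, the number of strongly connected components on a longest chain in the influence graph. An action may change any number of variables. Its effect on a component may depend in any way on the components below it.

We show that (1) when the depth and the components are bounded, $O(n)$ arbitrary trajectories yield, in polynomial time, a hierarchy that generalizes to new tasks; (2) nearly that many trajectories are needed by every efficient algorithm, assuming one-way functions; (3) the exponent of our polynomial must grow linearly with $h$; and (4) at unbounded depth, trajectories still reduce a problem with $2^n$ states to one of cost $2^{O(\sqrt n)}$, which is optimal given a simulator. The learned solutions are polynomially longer than the demonstrated ones in case (1). Result (3) shows that this loss cannot be avoided.

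## 2. Background and Related Work

In the MAXQ framework (Dietterich, 2000), a subtask has a set of relevant variables, a termination condition and a set of children. Its abstraction is safe if the relevant variables determine its value. A subtask is a *funnel* if it takes many states to a few, which allows later decisions to ignore some variables. Our hierarchies have this form, but their subtask policies are short programs rather than tables.

HEXQ (Hengst, 2002) and VISA (Jonsson & Barto, 2006) derive subtasks from an ordering of the state variables. We take from VISA the ordering of strongly connected components, and from HI-MAT the pairing of a model with solved tasks. Later guarantees for hierarchical learning concern explicitly enumerated state spaces (Jinnai et al., 2019; Chua et al., 2023), a given decomposition (Jonsson et al., 2026), or a demonstrator that is itself hierarchical (Zhang & Paschalidis, 2021). Tractability results for planning with acyclic causal graphs (Jonsson, 2009) restrict how an action may change several variables together.

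The closest work is on macro tables. Korf (1985) showed that if each variable is influenced only by earlier ones, a problem can be solved one variable at a time. His construction parallels the stabilizer chains of Sims (1970) and Furst et al. (1980). Building such a table by composing known solutions can double their length with every variable. Tadepalli and Natarajan (1996) learn macro tables from solved problems in polynomial time, but require the teacher to be equivalent to a solver in the learner's hypothesis space. We make no such assumption. Joshi et al. (2025) also allow arbitrary correct demonstrations. Their obstacle is an unknown reward, whereas ours is computational.

We use several known techniques: mistake bounds from chains of subgroups (Helmbold et al., 1992), stopping an online learner at a random time (Helmbold & Warmuth, 1995), merging automaton states in pairs (Eppstein, 1990), the permutation group induced on the image of a transformation (Eilenberg, 1976), and digital signatures as a source of hardness in learning (Angluin & Kharitonov, 1995).

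## 3. Discovering Layered Hierarchies

LIFT chooses a *base* state and learns to reach it one layer of variables at a time. To solve a task, it goes from the start to the base and then retraces the route that would have led from the goal to the base.

As an example, consider the Taxi domain with many passengers and unlimited capacity, where a passenger may be put down at any of four stands. The taxi's position forms the first layer, and the passengers' locations form the second. We could also add an action that exchanges everyone aboard with everyone waiting at the stand, since it treats each passenger separately once the taxi's position is known.

### 3.1. Definitions and Notation

A domain has $n$ finite-valued variables and a set $A$ of deterministic actions, described by DBNs. A *word* is a sequence of actions, and $xw$ is the state reached from $x$ by the word $w$. The *influence graph* has an edge $u\to v$ if $u\ne v$ and $u$ is a parent of $v$ in some action's DBN. Logarithms are to base 2.

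**Definition 1** *An $(h,d,K)$-layering partitions the variables into cells, and the cells into layers $1,\dots,h$, so that each parent of a variable lies in its own cell or in a lower layer. Each layer is either wide, with any number of cells having at most $d$ joint values each, or narrow, with one cell having at most $K$ joint values.*

The strongly connected components of the influence graph, arranged by depth, give a layering. An acyclic binary model of depth $h$ has $d=2$ and needs no narrow layers. In Taxi, $h=2$, $d=5$, and $K$ is the size of the grid.

**Definition 2** *A domain is undoable on a set of states $\Omega$ if $\Omega$ is closed under the actions and, whenever $x\in\Omega$ and $xa\ne x$, some action $a'$ satisfies $xaa'=x$.*

The learner need not know $\Omega$. The action $a'$ may depend on $x$, so actions need not be injective.

A *task* is a pair $(s,t)$ drawn independently from two unknown distributions on $\Omega$. A fixed goal state is a special case. A *solved task* also includes a trajectory $w$ with $sw=t$ and $|w|\le L$. The demonstrator may choose $w$ by any rule, possibly random, that depends on $(s,t)$.

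Write $x_i$ for the value of layer $i$, and $x_{\le i}$ and $x_{<i}$ for the corresponding *prefixes* of $x$. By Definition 1, words act on prefixes, and the domain restricted to the first $i$ layers is undoable on $\Omega_i=\{x_{\le i}:x\in\Omega\}$. For $x\in\Omega_i$, let $\mathrm{Undo}(x,w)$ be a word of length at most $|w|$ that takes $xw$ back to $x$. We compute it by simulating $w$ and finding the first action that reverses each step.

Fix a base prefix $b_{<i}\in\Omega_{i-1}$. A *loop* is a word that takes $b_{<i}$ to itself. Loops act on the set $Y$ of values of layer $i$ by $(b_{<i},y)w=(b_{<i},yw)$, and they preserve $F=\{y:(b_{<i},y)\in\Omega_i\}$. They have two properties that we use throughout.

- A loop acts on each cell separately, because the path of the lower layers does not depend on $y$. In a wide layer, its whole effect can be tabulated with $d$ simulations.
- For $y\in F$ and a loop $w$, the word $\mathrm{Undo}((b_{<i},y),w)$ is also a loop. We abbreviate it to $\mathrm{Undo}(y,w)$. It need not reverse $w$ at any value other than $y$.

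### 3.2. The LIFT Algorithm

The subtask $\mathrm{Home}_i$ takes the first $i$ layers to $b_{\le i}$. Suppose that $\mathrm{Home}_{i-1}$ has been learned and succeeds at both ends of a solved task $(s,t,w)$, returning words $p$ for $s$ and $q$ for $t$. The *triple* of the task is

$$y=(sp)_i,\qquad z=(tq)_i,\qquad \rho=\mathrm{Undo}(s_{\le i},p)\,w\,q. \tag{1}$$

Then $\rho$ is a loop and $y\rho=z$. Thus any successful trajectory gives a training example for layer $i$, even if it never visits the base. These examples are passed to an online learner.

**Definition 3** *A connector is a deterministic procedure that, given $y,z\in F$, either returns a loop taking $y$ to $z$ or fails. After a failure it may be updated with such a loop, and its memory changes only then. It is an $(M,B)$-connector if it undergoes at most $M$ updates on every input sequence, and its outputs have length at most $B\lambda$ whenever all supplied loops have length at most $\lambda$.*

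Algorithms 1 and 2 use an $(M_i,B_i)$-connector $\mathrm{Connect}_i$ for each layer, with $M_i\ge1$.

**Algorithm 1** LIFT. For $i=1,\dots,h$:

1. Draw $m_i=\lceil4hM_i/\varepsilon\rceil$ solved tasks. Keep those for which $\mathrm{Home}_{i-1}$ succeeds at both ends, and let $r$ be their number.
2. If $r=0$, return a hierarchy that always fails. Otherwise choose $J$ uniformly from $\{0,\dots,r-1\}$.
3. For each of the first $J$ kept tasks, call $\mathrm{Connect}_i(y,z)$. If it fails, read the trajectory and update the connector with $\rho$.
4. Store the triple of the last kept task as $(y_i^*,b_i,\rho_i^*)$.

**Algorithm 2** The subtasks.

1. $\mathrm{Home}_0$ returns the empty word.
2. $\mathrm{Home}_i(x)$ computes $p=\mathrm{Home}_{i-1}(x)$ and returns $p\,\mathrm{Align}_i((xp)_i)$. It fails if either call fails.
3. $\mathrm{Align}_i(y)$ returns $\mathrm{Connect}_i(y,b_i)$ if that succeeds. Otherwise, if $v=\mathrm{Connect}_i(y_i^*,y)$ succeeds, it returns $\mathrm{Undo}(y_i^*,v)\,\rho_i^*$. Otherwise it fails.
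4. $\mathrm{Root}(s,t)$ returns $\mathrm{Home}_h(s)\,\mathrm{Undo}(t,\mathrm{Home}_h(t))$, provided both calls to $\mathrm{Home}_h$ succeed.

The word returned by $\mathrm{Home}_i$ depends only on the first $i$ layers. Since $\mathrm{Home}_{i-1}$ is a funnel, the word returned by $\mathrm{Align}_i$ depends on layer $i$ alone. With unit action costs, both abstractions are therefore safe. It remains to construct the connectors.

#### 3.2.1. Narrow Layers

The connector stores each supplied loop under its pair $(y,z)$ and answers by lookup.

#### 3.2.2. Binary Layers

Suppose that every cell has two values. A loop then fixes a cell, flips it, or sets it to a constant. The connector keeps a set $R$ of cells, a loop $e$ that is constant on each cell of $R$, and a list $\Sigma$ of loops that are bijective on each cell outside $R$. All three start empty. Outside $R$, each member of $\Sigma$ adds a vector over $\mathbb F_2$. Let $U$ be the span of these vectors.

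A query succeeds if $y+z$, restricted to the cells outside $R$, lies in $U$. Gaussian elimination then gives a product $v$ of at most $\dim U$ members of $\Sigma$ such that $yv$ and $z$ agree outside $R$. Hence $yve=ze$, and the connector returns $v\,e\,\mathrm{Undo}(z,e)$.

On an update, if $\rho$ is constant on some cells outside $R$, these cells join $R$ and $e$ becomes $e\rho$. Otherwise $\rho$ joins $\Sigma$.

#### 3.2.3. General Wide Layers

For larger cells, loops may merge some values and permute others. We first collapse the layer to a smaller set of values and then work with a group on that set.

Let $D=d!$. An *atom* is a supplied loop or, recursively, the undo of an atom at a value in $F$. No atom is longer than the longest supplied loop. The connector keeps a loop $e$ and a list $\Sigma$ of loops, initially empty and stored as products of atoms. Write $I=Ye=\prod_c I_c$ for the image of $e$, and call $\sum_c|I_c|$ its *rank*. The invariant is that $e$ and every member of $\Sigma$ permute $I$. Let $G\le\prod_c\mathrm{Sym}(I_c)$ be the group generated by $\Sigma$.

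A query succeeds if some element of $G$ takes $ye$ to $ze$. The connector writes this element as a product $v$ of members of $\Sigma$, using Lemma 1 below, and returns $e\,v\,\mathrm{Undo}(z,e)$.

On an update, let $u$ take $ye$ back to $y$ by undoing $e$ atom by atom, and put $\tau=u\rho e$. This loop maps $I$ into $I$ and takes $ye$ to $ze$. If it is injective on $I$, it joins $\Sigma$.

Otherwise the connector lowers the rank, working on a copy $e'$ of $e$. The operation $\mathrm{Merge}(\theta)$ takes a product of atoms $\theta$ that is not injective on $Ye'$. It picks two values of one cell, in the image of $e'$, that $\theta$ merges. It follows this pair through $\theta$ and deletes the atoms between repeated pairs. Fewer than $d^2$ atoms remain, and they still merge the two values. They are appended to $e'$, which lowers its rank. The update is then:

1. Apply $\mathrm{Merge}(\tau)$.
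2. While $e'$, or some $e^D\sigma e'$ with $\sigma\in\Sigma$, is not injective on $Ye'$, apply Merge to it.
3. Replace each $\sigma\in\Sigma$ by $e^D\sigma(e')^D$, and then replace $e$ by $e'$.

Step 2 terminates because the rank falls. Each loop tested there maps into $Ye'$, so on exit each permutes $Ye'$, and step 3 restores the invariant.

## 4. Theoretical Analysis

We use the following standard facts (Furst et al., 1980; Seress, 2003). Given generators of a permutation group, one can in polynomial time test membership, find generators of a pointwise stabilizer, find an element with prescribed images on given points if one exists, and compute any element from the generators by a straight-line program.

A straight-line program may describe an exponentially long word, so we need a further lemma. Its commutator argument is familiar from diameter bounds for groups (Babai & Seress, 1992; Helfgott, 2018; Eberhard et al., 2026). We include a proof of the algorithmic form that we use.

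**Lemma 1** *Fix $d$, and let $\Sigma$ generate $G\le\prod_{c=1}^k\mathrm{Sym}(I_c)$ with all $|I_c|\le d$. Any given element of $G$ can be written, in polynomial time, as a product of polynomially many (in $k$) members of $\Sigma$.*

**Proof:** We may use inverses, since $g^{-1}=g^{D-1}$. Every strictly increasing chain of subgroups has at most $\ell=\lceil k\log D\rceil$ steps. In particular, any generating list can be pruned to at most $\ell$ elements.

Let $H\le G$ have such a list, and let $H_c$ be its projection on cell $c$. Choose normal subgroups $N_c$ of $H_c$ by one of two rules.

- (A) $N_c=[H_c,H_c]$ for every $c$.
- (B) $H_c/N_c$ is nonabelian simple if such a quotient exists, and $N_c=H_c$ otherwise.

Let $N$ be the kernel of $H\to\prod_cH_c/N_c$.

*Short representatives modulo $N$.* For $g\in H$ we find a word $W(g)$ in the generators of $H$, congruent to $g$ modulo $N$, whose length is at most a polynomial $P=P(k)\ge1$. For $g\in N$ we take the empty word.

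Under (A), $H/N$ is abelian with exponent dividing $D$. Count modulo $D$ how often a straight-line program for $g$ uses each generator. This gives a word of length at most $\ell D$.

Under (B), put $T_c=H_c/N_c$. Among the cells with $T_c\ne1$, retain one for each distinct kernel of $H\to T_c$. These kernels are distinct maximal normal subgroups with intersection $N$. So for two retained cells, $H$ maps onto $T_c\times T_{c'}$, and breadth-first search represents each element of this product by a word of length at most $D^2$.

Given $t\in T_c$ and a set $S$ of other retained cells, we construct a word with value $t$ at $c$ and value 1 on $S$. The search handles $|S|\le1$. Otherwise split $S$ into halves. Since $T_c$ is perfect and has at most $D$ elements, $t$ is a product of at most $D$ commutators $[\alpha,\beta]$. Recursively represent each $\alpha$ by a word that is trivial on the first half, and each $\beta$ by one that is trivial on the second. Each commutator is then trivial on all of $S$. The length is at most $D^2(4D)^{\lceil\log k\rceil}$. A product of one such word for each retained cell gives $W(g)$.

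*Short generators for $N$.* Compute generators of $N$ as a pointwise stabilizer in the action on the cosets of the $N_c$. Compute straight-line programs for them that use only multiplication. List $\sigma W(\sigma)^{-1}$ for each input $\sigma$, and $W(g_1)W(g_2)W(g)^{-1}$ for each step $g=g_1g_2$. These elements lie in $N$ and have length at most $3P$.

Let $N'$ be their normal closure in $H$. By induction along the programs, each computed $g$ is congruent to $W(g)$ modulo $N'$. The outputs have empty $W$, so $N'=N$. Now, as long as the conjugate of a listed element by a generator of $H$ lies outside the group generated by the list, append that conjugate. This happens at most $\ell$ times. We obtain generators of $N$ of length at most $3P+2\ell$ in the generators of $H$.

*Iteration.* Start with $H=G$ and repeatedly replace $H$ by $N$, alternating (A) and (B). If (A) leaves a nontrivial $H_c$ unchanged, then $H_c$ is perfect, and (B) shrinks it. So $H$ is trivial after $2\lceil\log D\rceil$ rounds. Write $g=(gW(g)^{-1})W(g)$ and treat the first factor in the next round. The number of rounds depends only on $d$, so all lengths and running times are polynomial. □

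**Lemma 2** *The connector for a narrow layer has $(M,B)=(K^2,1)$. For a binary layer with $k$ cells, $(M,B)=(2k,2k)$. For a general wide layer with $k$ cells, $M=kd(1+\log D)$ and $B$ is polynomial in $k$. For fixed $d$, all three run in polynomial time.*

**Proof:** The first claim is immediate.

In a binary layer, $e$ is a product of at most $|R|$ supplied loops, and $\dim U\le k-|R|$. An output therefore has length at most $(k+|R|)\lambda\le2k\lambda$. Consider the quantity $2|R|+\dim U\le2k$. If $\rho$ joins $\Sigma$, its vector is the restriction of $y+z$, which was outside $U$. If $j\ge1$ cells join $R$, then $\dim U$ falls by at most $j$. In both cases the quantity increases by at least one.

In a general layer, let $\Delta\le k(d-1)$ be the total decrease in rank so far, and put

$$\Phi=\log|G|+(1+\log D)\Delta .$$

Then $0\le\Phi\le kd(1+\log D)$. We show that each update raises $\Phi$ by at least one. If $\tau$ joins $\Sigma$, it connects two points that were in different orbits, so $|G|$ at least doubles.

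Suppose instead that the rank is lowered, and let $I'=Ye'$. Since $e$ permutes $I$ cell by cell, $e^D$ is the identity on $I$, and hence $e^De=e$ as maps on $Y$. Likewise $(e')^D$ is the identity on $I'$. The word $e'$ begins with $e$, so $e^D(e')^D=(e')^D$ as maps. Thus the composition

$$I'_c\xrightarrow{\ e^D\ }I_c\xrightarrow{\ (e')^D\ }I'_c$$

is the identity. On cells with $|I'_c|=|I_c|$, the two maps are mutually inverse. On those cells, step 3 only conjugates the old generators by a fixed bijection, so the old and new groups have isomorphic restrictions to them. If the image shrinks in $j\ge1$ cells, then $|G|$ falls by a factor of at most $D^j$, while $\Delta$ grows by at least $j$. Again $\Phi$ rises by at least one.

There are at most $kd$ merges in total, so $e$ always has at most $kd^3$ atoms. A member of $\Sigma$ begins with at most $2kd^3+1$ atoms. It gains at most $2Dkd^3$ in each of at most $kd$ executions of step 3. Lemma 1 now bounds $B$, and each operation takes polynomial time. □

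Put $M=\sum_iM_i$ and $L^*=L\prod_i(2B_i+3)$. For fixed $d$, Lemma 2 gives $M=O(n)$, plus $K^2$ for each narrow layer. It also gives

$$L^*\le L\,(2n)^{c_dh},$$

where $c_d$ depends only on $d$. If the wide layers are binary, the inequality of arithmetic and geometric means gives $L^*\le L(3+4n/h)^h$.

**Theorem 1** *Fix $d$, and consider an undoable domain with an $(h,d,K)$-layering. For all start and goal distributions, every demonstrator, and every $\varepsilon\in(0,1)$, LIFT draws $O(hM/\varepsilon)$ tasks and reads at most $M+h$ of their trajectories. With probability at least $1-\varepsilon$ over the training and a new task, the hierarchy solves the new task in at most $L^*$ steps. Learning and solving take time polynomial in $L^*$, $M$, $1/\varepsilon$ and the size of the model.*

**Proof:** A trajectory is read only for an update or in step 4, which gives the count. Every word returned by the hierarchy is correct by construction.

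Let $\Lambda_i$ be the greatest length of a word returned by $\mathrm{Home}_i$. By (1), loops supplied to layer $i$ have length at most $2\Lambda_{i-1}+L$. A word returned by $\mathrm{Align}_i$ has length at most $B_i+1$ times this. Hence

$$2\Lambda_i+L\le(2B_i+3)(2\Lambda_{i-1}+L),$$

and solutions have length at most $2\Lambda_h\le L^*$. The time bound follows from Lemma 2.

Let $P_i$ be the probability, given the training, that $\mathrm{Home}_i$ succeeds at both ends of a new task. Then $P_0=1$. Condition on the stages before $i$, and suppose that $P_{i-1}>0$. A task is kept when one condition on $s$ and another on $t$ both hold. So $s$ and $t$ remain independent in a kept task, and its pair $(y,z)$ has a product distribution $Q$.

Given $r\ge1$, the kept tasks are independent and identically distributed. Let $\eta_j$ be the probability that the connector, after the first $j$ of them, fails on an independent pair from $Q$. This is also the probability that task $j+1$ would cause an update. Therefore $\sum_{j<r}\eta_j\le M_i$, and the connector stopped at $J$ fails with probability at most $M_i/r$.

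Take a new task that would be kept, with pair $(y,z)$. Since $J<r$, each of $(y,b_i)$ and $(y_i^*,z)$ has distribution $Q$ and is independent of the connector. If the connector succeeds on both, then $\mathrm{Align}_i$ succeeds on $y$ and on $z$. The conditional probability of failure is thus at most $2M_i/r\le4M_i/(r+1)$. The last bound also holds when $r=0$. Since $r$ is binomial with parameters $m_i$ and $P_{i-1}$,

$$P_{i-1}-\mathbb E P_i\le4M_iP_{i-1}\,\mathbb E\frac1{r+1}\le\frac{4M_i}{m_i+1}\le\frac\varepsilon h .$$

The bound $\varepsilon/h$ is trivial when $P_{i-1}=0$. Taking expectations and summing gives $\mathbb EP_h\ge1-\varepsilon$. □

For bounded $h$ and $d$, discovery is therefore polynomial, although the state space is exponential and the demonstrator is unrestricted. When there are few goal states, no distribution is needed. The hierarchy can be repaired after each failure, and the total number of repairs is bounded.

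**Theorem 2** *In the same domains, fix a set $\mathcal G\subseteq\Omega$ of goal states. Start states in $\Omega$ arrive in an arbitrary sequence. For each, the learner either reaches $\mathcal G$ or requests a trajectory of length at most $L$ that does. There is a learner that makes at most $|\mathcal G|(M+1)$ requests in total and solves every other task in at most $L^*$ steps. Its time per task is polynomial in $L^*$, $M$, $|\mathcal G|$ and the size of the model.*

**Proof:** When a trajectory first ends in a goal state $g$, create a hierarchy with base $g$, using only the first branch of $\mathrm{Align}_i$. For a new start $s$, simulate $\mathrm{Home}_h$ in each hierarchy, and make a request only if all fail.

Suppose that the resulting trajectory $w$ ends at an existing base $g$. Let $i$ be the layer at which that hierarchy failed, and let $p=\mathrm{Home}_{i-1}(s)$. Then $\mathrm{Undo}(s_{\le i},p)\,w$ is a loop taking $(sp)_i$ to $g_i$, and we update $\mathrm{Connect}_i$ with it. The base never changes, so loops stored in other layers remain valid. Each request creates a hierarchy or uses one of its $M$ updates. The length recurrence of Theorem 1 holds with $\Lambda_i$ taken over the whole sequence. □

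**Corollary 1** *In an undoable binary domain with an acyclic influence graph of any depth, LIFT attains error $\varepsilon$ with $2^{O(\sqrt n)}/\varepsilon$ tasks and solutions of length $2^{O(\sqrt n)}L$. Its running time is $2^{O(\sqrt n)}$ times a polynomial in $L$, $1/\varepsilon$ and the size of the model.*

**Proof:** Cut a topological order into at most $\lceil\sqrt n\rceil$ blocks of at most $\lceil\sqrt n\rceil$ variables. Treat each block as a narrow layer, so that $M_i\le4^{\lceil\sqrt n\rceil}$ and $B_i=1$. □

The hierarchy also transfers to stochastic targets. Say that a target *slips with margin* $\gamma>0$ if, given any history, the chosen action is executed with probability at least $1/2+\gamma$. Otherwise any other action, or none, is executed. The agent observes the state but need not know these probabilities.

**Corollary 2** *Every task solved by the hierarchy can be solved in expected time at most $L^*/(2\gamma)$ in every target that slips with margin $\gamma$.*

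**Proof:** We use a standard backtracking argument. Delete steps of the solution that leave the state unchanged, and put its successive states on a stack, with the next state on top. Always choose an action that leads to the top state. If that state is reached, pop it. If the agent moves elsewhere, push the state it has just left, which is one action away by Definition 2. The height falls by one with probability at least $1/2+\gamma$ and otherwise rises by at most one. Optional stopping gives the bound. □

The source may slip too, since its successful trajectories are still paths in the deterministic model.

## 5. Limits of Hierarchy Discovery

We now ask whether a better algorithm could do without the trajectories, the bound on depth, or the ability to undo actions. A learner here is any algorithm that outputs a solution word, hierarchical or not.

We use Rompel's (1990) theorem: if one-way functions exist, there is a signature scheme for which no probabilistic polynomial-time algorithm, given the public key and signatures on messages of its choice, signs a new message with non-negligible probability.

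### 5.1. Contribution of the Trajectories and the Depth

Our domains contain a shortcut between every two states, but a learner can use only the shortcuts that it has been shown. For $s,t,x\in(\mathbb F_2^k)^p$, define

$$\pi_{s,t}(x)_i=\begin{cases}x_i+s_i+t_i&\text{if }x_{<i}\in\{s_{<i},t_{<i}\},\\x_i&\text{otherwise.}\end{cases}$$

This map is an involution that exchanges $s$ and $t$. Indeed, if this holds on prefixes of length $i-1$, the test for block $i$ has the same outcome before and after the map is applied, so it holds on prefixes of length $i$.

**Lemma 3** *Let $s^j,t^j\in(\mathbb F_2^k)^p$ for $0\le j\le m$, and let $q\ge1$. Suppose that for each $i$, any $2q+2$ or fewer of the $2m+2$ vectors $s_i^j,t_i^j$ are linearly independent. Then every sequence of maps $\pi_j=\pi_{s^j,t^j}$ with $j\ge1$ that takes $s^0$ to $t^0$ has length at least $q^p$.*

**Proof:** Call $s^j_{\le i}$ and $t^j_{\le i}$ the endpoints of $j$ at level $i$. We show that moving between distinct endpoints $\alpha,\beta$ at level $i$ takes at least $q^i$ steps, unless they are the two endpoints of some $j\ge1$.

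Let $S$ be the set of $j$ for which $\pi_j$ changes block $i$ an odd number of times. Then

$$\alpha_i+\beta_i+\sum_{j\in S}(s_i^j+t_i^j)=0 .$$

By the condition on $\alpha$ and $\beta$, the terms do not all cancel formally. Hence $|S|\ge q+1$, which settles $i=1$.

For $i>1$, choose for each $j\in S$ a moment just before $\pi_j$ changes block $i$. At that moment the prefix is an endpoint of $j$ at level $i-1$. There are at least $q$ intervals between consecutive chosen moments, and each joins endpoints of different indices. By induction, each contains at least $q^{i-1}$ steps. □

**Theorem 3** *Assume that one-way functions exist, and fix $h\ge3$ and $\delta>0$. There is a random family of undoable binary domains, with acyclic influence graphs of depth at most $h$ and DBNs given by polynomial-size decision trees, together with task distributions and demonstrators with $L\le2n$, such that every probabilistic polynomial-time learner given the model*

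*(a) solves a new task with probability $o(1)$ if it has at most $n^{1-\delta}$ trajectories, and*

*(b) finds a solution shorter than $n^{h-2-\delta}$ with probability $o(1)$ if it has any polynomial number of trajectories.*

**Proof:** Let $\kappa$ be the security parameter, and draw a public key. Signatures on $3\kappa$-bit messages are verified by a circuit of size at most $\kappa^a$, for a constant $a$. Put $p=h-2$ and $k=\kappa^C$, where $C$ is a large integer constant.

Cut a pair $(s,t)\in\{0,1\}^{2pk}$ into $\kappa$-bit pieces $r_1,r_2,\dots$. A *certificate* for the pair consists of signatures on all the messages $(r_1,j,r_j)$. Adding variables for the circuit wires gives a 3-CNF formula $\Psi$ of size $O(k^{1+a/C})$, whose satisfying assignments contain a pair $(\tilde s,\tilde t)$ and a certificate for it.

*The domain.* Layer 1 holds the variables of $\Psi$. Layer 2 holds one bit per clause. For $1\le i\le p$, layer $i+2$ holds three $k$-bit blocks $x_i,x_i',x_i''$. Thus $n=O(k^{1+a/C})$. Let $\Omega$ consist of the states in which the clause bits are correct, $x'=x+\tilde s$, and $x''=x+\tilde t$.

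For each variable of layer 1, an action flips it and updates the clause bits and any corresponding bit of $x'$ or $x''$. One further action, Swap, has an effect only if all clause bits are 1. It then adds $\tilde s_i+\tilde t_i$ to $x_i,x_i',x_i''$ for each $i$ with $x'_{<i}=0$ or $x''_{<i}=0$. On $\Omega$, this applies $\pi_{\tilde s,\tilde t}$ to $x$.

All actions are involutions of $\Omega$. Each bit depends only on itself and lower layers. The tests are a conjunction, a disjunction of two conjunctions, and a bounded number of single bits, so the decision trees have polynomial size.

A task asks to change $x$ from $s$ to $t$, which are independent and uniform, with layer 1 zero at both ends. The demonstrator holds the signing key. It writes a satisfying assignment for $(s,t)$, applies Swap, and erases the assignment, using at most $2n$ steps.

*The bounds.* Let the training pairs be $(s^j,t^j)$ for $1\le j\le m$, and let the new pair be $(s^0,t^0)$. Except with negligible probability, the training pairs have distinct first pieces. A certificate for any other pair then contains a signature on a new message. A forger can produce the training data with its signing oracle, run the learner, and simulate the output. So, except with negligible probability, that output changes $x$ only through $\pi_1,\dots,\pi_m$.

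If $m\le k/2$, the vector $s_1^0+t_1^0$ lies in the span of the $s_1^j+t_1^j$ with probability at most $2^{-k/2}$. Otherwise these maps cannot solve the task.

For polynomial $m$, put $q=\lfloor k/(4\log(2m+2))\rfloor-1$, which is at least a constant times $k/\log k$. For each block $i$, there are at most $(2m+2)^{2q+2}\le2^{k/2}$ nonempty sets of at most $2q+2$ vectors, and each sums to zero with probability $2^{-k}$. So Lemma 3 applies with probability at least $1-p2^{-k/2}$.

If $C$ is large enough, then $k/2\ge n^{1-\delta}$ and $q^p\ge n^{h-2-\delta}$ for all large $\kappa$. This proves both parts. □

On these domains LIFT reads $O(n)$ trajectories and returns solutions of length $O(n^{h+1})$. Its number of trajectories is thus nearly optimal, and its length exponent is optimal up to an additive constant. Mehta et al. (2008) showed that a trajectory can give an advantage over one model-based algorithm. Theorems 1 and 3(a) give a superpolynomial advantage over all of them.

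### 5.2. Unbounded Depth

LIFT uses the model only to find the layering and to simulate actions. Among learners with that access, Corollary 1 is optimal without any complexity assumption, even for a single goal.

**Theorem 4** *For $n=2k^2+k$, there is a random undoable binary domain with a known acyclic influence graph, one goal state and $L\le2n$, with the following property. A learner limited to $2^{k/4}$ trajectories, $2^{k/4}$ simulated steps and $2^{k/4}$ output actions solves a new task with probability $o(1)$.*

**Proof:** The state consists of $x,\tilde s\in(\mathbb F_2^k)^k$ and a $k$-bit password. Each bit of $\tilde s$ and of the password can be flipped. Swap applies $\pi_{\tilde s,0}$ to $x$ if the password equals $f(\tilde s)$, where $f$ is a uniformly random function. A task starts with $x$ uniform and all other bits zero, and the goal is the zero state. The demonstrator writes $x$ into $\tilde s$, writes the password, swaps, and erases both.

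Let $s^1,\dots,s^m$ be the training starts and $s^0$ the new start. Consider the run in which Swap is disabled unless $\tilde s$ is a training start. This run is independent of all other values of $f$, so it differs from the true run with probability at most $2^{k/4+1-k}$. We may therefore assume that the output uses only the maps $\pi_j=\pi_{s^j,0}$ with $j\ge1$. Except with probability at most $k(m+2)^22^{-k}$, the vectors $0,s_i^0,\dots,s_i^m$ are distinct for every $i$.

Call the prefixes $0,s^0_{\le i},\dots,s^m_{\le i}$ *marked* at level $i$. A step $\pi_j$ is *direct* at level $i$ if it is applied at the prefix $0$ or $s^j_{\le i}$. A *bridge* at level $i$ is a sequence of steps that joins two distinct marked prefixes and has no direct step at that level. We claim that it has length at least $2^{i-1}$. This is clear for $i=1$.

Consider a bridge at level $i>1$ that begins at $\alpha$. Block $i$ changes exactly at steps that are direct at level $i-1$, and it must change at least once. Just before the first such step, block $i$ equals $\alpha_i$ and the shorter prefix is marked. That prefix is not $\alpha_{<i}$, since the step would then be direct at level $i$. So the preceding steps form a bridge at level $i-1$. Reversing time shows the same for the steps after the last change. These two bridges are disjoint, which proves the claim.

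Any solution, up to its first visit to a marked point other than $s^0$, is a bridge at level $k$. Its length is at least $2^{k-1}$, which exceeds the limit. □

### 5.3. Irreversible Actions and Large Goal Sets

**Theorem 5** *Assume that one-way functions exist. There are random families of acyclic binary domains of depth three, with $L=O(n)$, on which every polynomial-time learner given the model and solved tasks succeeds with probability $o(1)$. The domains can be chosen either (a) with one goal state and no dead ends, or (b) undoable, with a goal that is a single literal.*

**Proof:** Layer 1 holds a $\kappa$-bit message and the remaining variables of a 3-CNF formula that verifies a signature on it. Layer 2 holds the clause bits, which all actions keep correct. Layer 3 holds a flag. Actions flip the variables of layer 1 other than the message, and one action flips the flag if all clause bits are 1. Initially the message is uniform, and the flag and the rest of layer 1 are zero. The demonstrator sets the flag by signing the initial message.

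For (b), the goal is that the flag is 1. For (a), add an action that sets the message to zero, and let the goal also require layer 1 to be zero. Every message has a signature, so there are no dead ends. In both cases a solution contains a signature on the new initial message or on zero. Except with negligible probability, neither was signed in training, so the solution yields a forgery. □

Thus Definition 2 cannot be weakened to the absence of dead ends, and Theorem 2 cannot be extended to arbitrary conjunctive goals at polynomial cost.

## 6. Conclusion

Successful trajectories need not be hierarchical for a hierarchy to be learned from them. In undoable domains with bounded causal depth and small components, a linear number of arbitrary trajectories yields an efficient solver for new tasks. If one-way functions exist, the model alone does not suffice, and the depth determines the exponent of the cost.

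Our results cover deterministic dynamics and slipping actions, but not general stochastic DBNs. Three further questions remain. For a single fixed goal, the argument of Theorem 4 gives a loss exponential in $h$, while our upper bound is $n^{O(h)}$. We have not optimized the dependence on the cell size $d$. Finally, we do not know whether general wide layers remain tractable when undoing an action takes several steps.
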